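\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BFM}{{\bf M}}

\begin{document}
\title{Optimal Combinatorial Testing with a Clique of Constraints: Counting the Extra Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting the Extra Tests}
\institute{}
\maketitle

\begin{abstract}
Picture a control panel with $n$ radio buttons, at most one of which can be pressed, next to $m$ independent switches. How many tests does it take to try every allowed setting of every two controls? Serra et al.\ proved a lower bound of $2n+\alpha$, in which $\alpha$ is left as the value of another optimization problem. We give an explicit formula for the minimum number of tests. It is exact for all but finitely many pairs $(n,m)$ and is never off by more than one. The key step is an Erd\H{o}s--Ko--Rado theorem for sets that split every block of a partition. We also refute the conjecture of Serra et al.\ that unconstrained parameters can always be balanced in an optimal solution. If the optimum is $N$, then balancing them costs at most $\lfloor (N-1)/3\rfloor$ further tests, and this is attained for every $N\ge 6$.
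\end{abstract}

\section{Introduction}

Faults in a system are often triggered by the joint setting of just two components. Pairwise testing therefore asks for a small collection of tests, called a \emph{covering array}, in which every two parameters take every allowed pair of values. For unconstrained binary parameters the answer is classical: $N$ tests accommodate exactly $\binom{N-1}{\lceil N/2\rceil}$ parameters~\cite{renyi,katona,ks}. Once some pairs of values are forbidden~\cite{danziger}, the problem is NP-hard~\cite{maltais}, so formulas can only be expected for structured constraints.

Serra et al.~\cite{serra} recently studied two such structures. For a complete bipartite graph of constraints, they give a bound and a matching construction. For a clique of $n\ge3$ mutually exclusive parameters together with $m\ge1$ unconstrained ones, their Coherent $K_n$ Bound~\cite[Theorem~3]{serra} reads $N\ge 2n+\alpha$. Here $2n+\alpha$ is defined as the smallest size of a covering array on $m$ parameters whose rows can be divided into $n$ groups, with both values in every column of every group. They do not determine this number. They also conjecture that, whatever the constraints, some optimal array is balanced in all its unconstrained columns~\cite[Conjecture~1]{serra}, and one of their integer programming models relies on this.

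The unconstrained case can be solved with the Erd\H{o}s--Ko--Rado theorem~\cite{ekr}. That theorem has versions for partitioned ground sets with prescribed intersection sizes~\cite{frankl,katona2,yao}. To our knowledge, none covers the situation that arises here, where a set may occupy almost all of one part and almost none of another. Concerning balance, Stevens~\cite{stevens} found a constrained problem whose only optimal array is not balanced, but its parameters are ternary and all of them are constrained. Our contributions are as follows:
\begin{enumerate}[(i)]
\item we find the largest $m$ that $N$ tests can accommodate next to a clique of size $n$, when $N$ is even or $N<3n$ (Section~\ref{sec:clique});
\item we prove the same formula for every odd $N$ beyond an absolute constant, independent of $n$ (Section~\ref{sec:odd}), and so determine $\alpha$ for all but finitely many pairs $(n,m)$, and to within one for the rest (Section~\ref{sec:exact}); and
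\item we disprove the balance conjecture and find the exact worst-case cost of assuming it (Section~\ref{sec:balance}).
\end{enumerate}

\section{Background and Notation}

All parameters are binary. A \emph{covering array} has a row for each test and a column for each parameter. It contains every allowed assignment to every two parameters, and no forbidden one. As in~\cite{serra}, problems are \emph{reduced}: all implied pairwise constraints are listed, no parameter has a fixed value, and no pair has more than one constraint. A parameter is \emph{unconstrained} if it occurs in no constraint. A column is \emph{balanced} if its numbers of zeros and ones differ by at most one. We identify a column with the set of rows in which it is one, and call two sets \emph{independent} if their columns show all four pairs of values.

The \emph{clique problem} has $n\ge3$ parameters subject to $(X_i,X_j)\ne(0,0)$ for all $i\neq j$, and $m\ge1$ unconstrained parameters. We write $N^*(n,m)$ for its minimum number of tests.

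\begin{definition}[Frame]
A \emph{frame} is a finite set $V$ partitioned into \emph{factors}, each being a \emph{block} of at least two points or a single \emph{free point}. A subset of $V$ is \emph{admissible} if it meets every block and contains no block. We write $L$ for the family of admissible sets and $L_j$ for those of size $j$. The \emph{star} $L_j(x)$ consists of the members of $L_j$ that contain $x$.
\end{definition}

The admissible subsets of a block of size $s$, and those among them that contain a given point, are counted by size by
\[
p_s(z)=(1+z)^s-1-z^s\qquad\text{and}\qquad q_s(z)=z(1+z)^{s-1}-z^s .
\]
The numbers $|L_j|$ are thus the coefficients of a product of polynomials $p_s$ and $1+z$, so they are symmetric, log-concave and unimodal. Throughout, $h=\lfloor N/2\rfloor$. For $N\ge2n$, write $N=s_1+\dots+s_n$ with $s_1\le\dots\le s_n\le s_1+1$, and define
\begin{equation}\label{eq:mu}
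\mu(N,n)=[z^h]\;q_{s_1}(z)\,p_{s_2}(z)\cdots p_{s_n}(z).
\end{equation}

Besides the inequalities of Sperner, Hoeffding and Efron--Stein, we use the following results. Here $\Ent(f)=\E[f\ln f]-\E f\,\ln\E f$.
\begin{enumerate}[(T1)]
\item \emph{Symmetric chains}~\cite{btk}. The subsets of a finite set, and more generally any product of finite chains, can be partitioned into chains that skip no level and are symmetric about the middle level.
\item \emph{Local limits}~\cite{bender}. If integer random variables $Z$ have log-concave laws supported on intervals, are asymptotically normal, and have variance $\sigma^2\to\infty$, then $\sqrt{2\pi}\,\sigma\Pr(Z=j)-e^{-(j-\E Z)^2/2\sigma^2}\to0$ uniformly in $j$.
\item \emph{Edge isoperimetry}~\cite{harper,hart}. At least $u\log_2(2^s/u)$ edges leave any set of $u\geq1$ vertices of the $s$-cube, with equality only for subcubes.
\item \emph{Entropy contraction}~\cite[Lemma~11]{cgm}. Let $B$ be a uniform basis of a matroid of rank $r\ge2$, and let $A$ be $B$ with a uniform element deleted. If $f\ge0$ and $f'(A)=\E[f(B)\mid A]$, then $\Ent(f')\le(1-1/r)\Ent(f)$.
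\item \emph{Hypercontractivity}~\cite{dsc}. For a graph with Laplacian $\Lambda$ and uniform measure on its vertices, let $\mathcal D(f)=\E[f\,\Lambda f]$. The inequality $\Ent(f^2)\le C\mathcal D(f)$ holds on cubes with an absolute constant and passes to Cartesian products with the same $C$. It implies $\|e^{-\theta\Lambda}f\|_2\le\|f\|_{3/2}$ for some $\theta$ depending only on $C$.
\end{enumerate}

\section{Revisiting the Clique Bound}\label{sec:clique}

The following matrix solves the clique problem for $n=3$ and $m=6$:
\[
\arraycolsep4pt
\BFM^{(1)}=\left(\begin{array}{ccc|cccccc}
0&1&1&1&1&1&1&1&1\\
0&1&1&0&0&0&0&0&0\\\hline
1&0&1&1&1&1&0&0&0\\
1&0&1&0&0&0&1&1&1\\\hline
1&1&0&1&0&0&1&0&0\\
1&1&0&0&1&0&0&1&0\\
1&1&0&0&0&1&0&0&1
\end{array}\right).
\]
The clique divides the rows into blocks of sizes $2$, $2$ and $3$. The other columns form the star of the first row, which has $\mu(7,3)=6$ members. They are those columns of the classical construction~\cite{ks} that are admissible. Our aim is to show that this recipe is optimal.

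\subsection{Three Facts About Admissible Columns}

\begin{proposition}[Blocks of Tests]\label{prop:blocks}
The clique problem has a covering array with $N$ rows if, and only if, some partition of $N$ points into $n$ blocks has $m$ pairwise independent admissible sets.
\end{proposition}
\begin{proof}
No row has two zeros in the clique. Put a row in block $i$ if it has $X_i=0$, and put the remaining rows in block~1. An unconstrained column takes both values on the rows with $X_i=0$, so it is admissible. Conversely, given the partition, set $X_i=0$ exactly on block $i$. As $n\ge3$, this covers the three allowed assignments to any two clique parameters. Admissibility covers all four assignments to a clique parameter and an unconstrained one. \qed
\end{proof}

Hence $N^*(n,m)$ is precisely the number $2n+\alpha$ of~\cite{serra}.

\begin{proposition}[Intersecting Columns Suffice]\label{prop:star}
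Two distinct intersecting $h$-subsets of an $N$-set are independent.
\end{proposition}
\begin{proof}
Neither contains the other, and their union has at most $2h-1<N$ points. \qed
\end{proof}

\begin{proposition}[Moving to the Middle]\label{prop:middle}
If a partition of $N$ points into blocks has $m$ pairwise independent admissible sets, then $m\le|L_h|/2$, and $L_h$ contains an intersecting family of size $m$.
\end{proposition}
\begin{proof}
Partition the subsets of each block into symmetric chains and delete both ends of the longest chain. By (T1), the product $L$ has a partition into symmetric chains, each meeting $L_h$ once. The $m$ sets and their complements form an antichain, so $2m\le|L_h|$. From each complementary pair choose a set of size at most $h$, and move it up its chain to level $h$. The chosen sets lie on different chains and intersect pairwise, so their images are distinct and intersect pairwise. \qed
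\end{proof}

\subsection{Choosing the Blocks}

\begin{lemma}[Equal Blocks Are Best]\label{lem:equal}
Over all partitions of $N\ge2n$ points into $n$ blocks and all points $x$, the maximum of $|L_h(x)|$ is $\mu(N,n)$.
\end{lemma}
\begin{proof}
Let $x$ lie in a block of size $a$, take another block of size $b$, and put $t=a+b$. Let $r_k$ count the admissible subsets of size $h-k$ of the remaining blocks. Then $|L_h(x)|=\sum_k r_kc_k(a,b)$, where
\[
c_k(a,b)=[z^k]\,q_ap_b=\tbinom{t-1}{k-1}-\tbinom b{t-k}-\tbinom{a-1}{k-1}-\tbinom{a-1}{t-k}+1_{k=a}+1_{k=t}.
\]
Put $\epsilon=1$ if $N$ is even and $\epsilon=0$ if $N$ is odd. The sequence $r_k$ is unimodal and satisfies $r_k=r_{t-1+\epsilon-k}$.

First, we may place $x$ in a smallest block. Indeed, for $a<b$,
\[
c_k(a,b)-c_k(b,a)=\psi(k)-\psi(t-k),\qquad \psi(k)=\tbinom{b-1}{k-1}-\tbinom{a-1}{k-1}-1_{k=b}.
\]
For even $N$, the sum of this against $r_k$ vanishes by symmetry. For odd $N$, the sequence $r_k$ is a nonnegative combination of indicators of intervals $[i,t-1-i]$ with $i\le(t-1)/2<b$. The sum over such an interval is $\psi(i)-\psi(t-i)$. If $i\le a$, then $\psi(t-i)=0\le\psi(i)$. If $i>a$, the sum is $\binom{b-1}{i-1}-\binom{b-1}{i-a}$, which is nonnegative because $(i-1)+(i-a)\le b-2$.

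Second, suppose $b\ge a+2$. Then
\[
c_k(a+1,b-1)-c_k(a,b)=\tbinom{b-1}{t-1-k}-\tbinom{a-1}{t-1-k}-\tbinom{a-1}{k-2}+1_{k=a+1}-1_{k=a}.
\]
When summing against $r_k$, symmetry lets us replace the first two terms by
\[
\tbinom{b-1}{k-\epsilon}-\tbinom{a-1}{k-\epsilon}\ \ge\ 2\tbinom{a-1}{k-\epsilon-1}+\tbinom{a-1}{k-\epsilon-2}\ \ge\ \tbinom{a-1}{k-2}+1_{k=a}.
\]
So passing from $(a,b)$ to $(a+1,b-1)$ does not shrink the star. This move lowers the sum of the squared block sizes, and repeating the two moves leads to the configuration in~\eqref{eq:mu}. \qed
\end{proof}

\subsection{An Even Number of Tests: The Easy Case}

\begin{corollary}[Even or Short Arrays]\label{cor:even}
Let $N\ge2n$ be even or less than $3n$. The clique problem has a covering array with $N$ rows if, and only if, $m\le\mu(N,n)$.
\end{corollary}
\begin{proof}
Sufficiency holds for every $N\geq 2n$ by Propositions~\ref{prop:blocks} and~\ref{prop:star}. For necessity, by Proposition~\ref{prop:middle} and Lemma~\ref{lem:equal}, it is enough to find a star of size $|L_h|/2$. If $N$ is even, complementation exchanges any star with the rest of $L_h$. If $N<3n$, there is a block $\{x,y\}$, and swapping $x$ and $y$ does the same for $L_h(x)$. \qed
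\end{proof}

\section{An Odd Number of Tests: The Hard Case}\label{sec:odd}

When $N$ is odd and all blocks have at least three points, stars fall short of $|L_h|/2$ and we need a finer argument. We show that an intersecting family that beats every star is essentially determined by boundedly many points. We deduce that it is close to a star, and then that such a family cannot beat that star. Approximating intersecting families in this way goes back to Dinur and Friedgut~\cite{df}.

In Lemmas~\ref{lem:step} to~\ref{lem:near}, all blocks have at least three points. Asymptotic statements refer to sequences of frames whose number of points $M$ tends to infinity. The frames are \emph{fine} if their blocks have $O(\log M)$ points. Put
\[
\kappa_1=1,\qquad \kappa_s=\frac{2^{s-1}-s}{2^{s-1}-1}\in[1/3,1]\quad(s\ge3).
\]
The size of a uniform admissible subset of a factor with $s$ points has variance $s\kappa_s/4$. For fine frames, the central limit theorem and (T2) therefore give:
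\begin{itemize}
\item $|L_j|=O(|L|/\sqrt M)$ for all $j$, with a matching lower bound if $|j-M/2|=O(\sqrt M)$;
\item if $|j-M/2|\le1$, the restriction of a uniform member of $L_j$ to boundedly many factors is within $o(1)$ of uniform in total variation.
\end{itemize}
We call these the \emph{level estimates}.

\subsection{Stepping Down a Level}

An \emph{edge} in \emph{direction} $x$ is a pair $e=(A,A+x)$ of admissible sets, and we write $\nabla_ef=f(A+x)-f(A)$. If $x$ is free, let $\tau_e=1$. If $x$ lies in a block $S$, let $\tau_e=1-1/\binom{|S|-1}{|A\cap S|}\in[1/2,1]$. Also let
\[
\omega(A)=\sum_{\text{blocks }S}|S|\Big/\binom{|S|}{|A\cap S|}\ \le\ M/3,
\]
and let $\bar\omega$ be its mean on $L$. Since $(s-k)/\binom{s-1}k=k/\binom{s-1}{k-1}=s/\binom sk$,
\begin{equation}\label{eq:deg}
\sum_{e\text{ below }A}\tau_e=|A|-\omega(A),\qquad \sum_{e\text{ above }A}\tau_e=M-|A|-\omega(A).
\end{equation}
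Here the moves that would empty or fill a block need no special treatment, because the formula for $\tau_e$ gives them weight zero.

The \emph{down step} picks a uniform $B\in L_{j+1}$ and follows the edge $e=(A,B)$ with probability $w_e=\tau_e/(j+1-\omega(B))$. Let $\ell(A)$ be the sum of $w_e$ over the edges above $A$.

\begin{lemma}[Down Step]\label{lem:step}
Let $|j-M/2|=O(\sqrt M)$ and let $M$ be large.
\begin{enumerate}[(a)]
\item Every $B\in L_{j+1}$ has at least $M/7$ edges below it, and $1/(2M)\le w_e\le7/M$.
\item If $M=2j+1$, then $\ell(A)\le1+O(1/M)$ for every $A\in L_j$.
\item For fine frames, $|\omega-\bar\omega|\le M^{0.6}$ on all but a fraction $O(M^{-2})$ of $L_j$ and of $L_{j+1}$. The law of $A$ is within $O(M^{-0.9})$ of uniform on $L_j$ in total variation, and within $O(M^{-1.4})$ if $M=2j+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:deg} and $\omega\le M/3$. Put $d=j+1-\omega(A)\ge M/7$ and $\xi(A)=\sum_{e\text{ above }A}\tau_e\nabla_e\omega$. As $|\nabla_e\omega|\le1$,
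\begin{equation}\label{eq:load}
\ell(A)=\sum_{e\text{ above }A}\frac{\tau_e}{d-\nabla_e\omega}=1+\frac{M-2j-1}{d}+\frac{\xi(A)}{d^2}+O(M^{-2}).
\end{equation}
Since $|\xi|\le M$, this gives (b).

Under the uniform measure on $L$, both $\omega$ and $\xi$ are sums of independent terms, one per block and bounded by its size. Moreover $\E\xi=0$, because complementation preserves $\tau_e$ and changes the sign of $\nabla_e\omega$. By Hoeffding's inequality and the level estimates, $|\omega-\bar\omega|$ and $|\xi|$ are at most $M^{0.6}$ outside a fraction $O(M^{-2})$ of each of the two levels. Outside that fraction, \eqref{eq:load} equals a constant $1+o(1)$ up to an error $O(M^{-0.9})$, or $O(M^{-1.4})$ if $M=2j+1$. As $\ell=O(1)$ everywhere and the law of $A$ is proportional to $\ell$, (c) follows. \qed
\end{proof}

The next lemma says that small families have many edges leaving them.

\begin{lemma}[Expansion]\label{lem:expand}
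Let $|j-M/2|=O(\sqrt M)$ and let $M$ be large. Let $X$ have at most one point, and let $Q_i=\{A\in L_i:X\subseteq A\}$. For nonempty $U\subseteq Q_{j+1}$, let $U^-$ consist of the members of $Q_j$ contained in a member of $U$. The number $b$ of edges between $U^-$ and $Q_{j+1}\setminus U$ satisfies
\[
33\,b\ \ge\ |U|\ln\bigl(|Q_{j+1}|/|U|\bigr).
\]
\end{lemma}
\begin{proof}
The sets $B\setminus X$ with $B\in Q_{j+1}$ are the bases of a matroid. To check exchange, let $x\in B\setminus B'$. If the factor of $x$ has a point of $B'\setminus B$, exchange $x$ for it. Otherwise $B$ has more points than $B'$ in that factor and fewer in some other factor, and we exchange $x$ for a point of $B'\setminus B$ in the latter. All intersection sizes stay between those of $B$ and $B'$.

For a $j$-set $A\supseteq X$, let $d(A)$ count the members of $Q_{j+1}$ containing $A$, and let $\phi(A)$ be the fraction of them in $U$. Applying (T4) to the indicator of $U$ gives
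\[
|U|\ln\frac{|Q_{j+1}|}{|U|}\le\sum_Ad(A)\phi(A)\ln\frac1{\phi(A)}\le\sum_{A:\,\phi(A)>0}d(A)(1-\phi(A)).
\]
The last sum counts pairs $A\subset B'$ with $B'\in Q_{j+1}\setminus U$ such that $A\subset B$ for some $B\in U$. Exactly $b$ of these pairs have $A$ admissible.

In any other pair, $A$ misses a block $S$, and $B'=A+v$ and $B=A+u$ with $u,v\in S$. Fix one such $B$ for each $A$. By Lemma~\ref{lem:step}(a), at least $M/8$ points $y$ satisfy $B-y\in Q_j$, and none lies in $S$. Each gives a path of admissible sets containing $X$,
\[
B,\quad B-y,\quad B-y+v,\quad B'-y,\quad B',
\]
which leaves $U\cup U^-$ and so uses one of the $b$ edges. The triple $(A,v,y)$ is determined by $v$ together with the first or the last edge of its path. It is also determined by $y$ together with either middle edge, whose direction identifies $S$. So each edge lies on at most $4M$ paths, and there are at most $32b$ such pairs. \qed
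\end{proof}

\subsection{A Few Points Decide}

For an increasing function $g:L\to\{-1,1\}$, an edge is \emph{cut} if $g$ differs at its ends. The next lemma is an analogue of Friedgut's junta theorem~\cite{friedgut}, and Step~3 of its proof adapts his argument. The obstacle is that a level is not a product space. We obtain one by averaging over a group of factors on which $g$ hardly depends.

\begin{lemma}[Bounded Dependence]\label{lem:junta}
Consider fine frames on $N=2h+1$ points and increasing functions $g:L\to\{-1,1\}$ with $O(|L_h|)$ cut edges between $L_h$ and $L_{h+1}$. For every $\varepsilon>0$ there are sets $X$ of bounded size and functions $\phi$ such that, for large $N$ and uniform $B\in L_{h+1}$, we have $\E(g(B)-\phi(B\cap X))^2\le\varepsilon$.
\end{lemma}
\begin{proof}
\emph{Step 1: passing to a product space.} Fix large constants $t$ and $K$. Divide the factors into $t$ groups of $(1+o(1))N/t$ points. For one group $W$, only $O(|L_h|/t)$ of the cut edges have their direction in $W$. Let $L^W$ and $\Omega$ be the families of admissible subsets of $W$ and of $V\setminus W$. Norms refer to the uniform measure on $\Omega$.

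For $Y\in\Omega$, let $\sigma(Y)=|Y|-|V\setminus W|/2$, and call $Y$ \emph{central} if $|\sigma(Y)|\le3K\sqrt N$. For central $Y$, let $f(Y)$ be the mean of $g(Y\cup Z)$ over $Z\in L^W_{h+1-|Y|}$, and let $f=0$ elsewhere. Let $\chi$ be $1$ for $|\sigma|\le K\sqrt N$, be $0$ for $|\sigma|\ge2K\sqrt N$, and be linear in $|\sigma|$ in between. Put $G=\chi f$.

For each central $Y$, apply Lemma~\ref{lem:expand} in $W$, with $X=\emptyset$, to the sets $Z$ with $g(Y\cup Z)=-1$. If these have density $u$, the variance of $g(Y\cup Z)$ is $4u(1-u)\le4u\ln(1/u)$. Hence the central sets contribute $O(1/t)$ to $\E(g(B)-f(B\setminus W))^2$. By the level estimates, the law of $B\setminus W$ has density $O_t(1)$ on $\Omega$. Chebyshev's inequality now gives
\begin{equation}\label{eq:gG}
\E\bigl(g(B)-G(B\setminus W)\bigr)^2\le O(1/t)+O_t(K^{-2}).
\end{equation}
From here on, implied constants may depend on $t$ and $K$ unless marked otherwise.

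\emph{Step 2: the increments of $G$.} We claim that there are numbers $a_e\in[0,2]$ with $\sum_ea_e=O(|\Omega|)$ such that
\begin{equation}\label{eq:grad}
|\nabla_ef|\le a_e+O(N^{-0.9})
\end{equation}
for each edge $e=(Y,Y+x)$ of $\Omega$ with central ends. Put $j=h-|Y|$, and let $f^-$ be the mean of $g(Y\cup Z)$ over $Z\in L^W_j$. Then $f(Y+x)-f^-$ is twice the fraction of these $Z$ for which $(Y\cup Z,Y\cup Z+x)$ is cut. By Lemma~\ref{lem:step}(c), $f(Y)-f^-$ is, up to $O(N^{-0.9})$, twice the probability that the down step in $W$, with $Y$ held fixed, follows a cut edge.

Let $a_e$ be the sum of these two terms, capped at $2$, and let $a_e=0$ on other edges. Both $L_j^W$ and $L^W_{j+1}$ have order $|L_h|/|\Omega|$ members. So a cut edge with direction outside $W$ contributes $O(|\Omega|/|L_h|)$ to at most one $a_e$. A cut edge with direction in $W$ contributes $O(|\Omega|/(N|L_h|))$ to at most $N$ of them. This proves the claim. It follows that $|\nabla_eG|\le a_e+O(N^{-1/2})$ on every edge, and so $\mathcal D(G)=O(1)$.

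Let $Y\in\Omega$ be uniform, let $Y'$ be $Y$ with its $i$-th factor resampled, and let $s$ be the size of that factor. Put $\Delta_iG(Y)=\E[G(Y)-G(Y')\mid Y]$. Join $Y$ to $Y'$ by changing the points where they differ in a random order. Within a block, replace any passage $\{u\},\emptyset,\{v\}$ by $\{u\},\{u,v\},\{v\}$, and avoid the full block in the complementary way.

This path uses any given edge of factor $i$ with probability $O(1/|\Omega|)$. Indeed, between uniform points of the $s$-cube, each edge is used with probability $2^{-s}$. A detour at either end has probability at most $s2^{-s}$ and is spread evenly over $s(s-1)$ edges. Conditioning on admissible endpoints costs a factor of at most $16/9$.

If $\chi(Y)>0$, the whole path is central. So in all cases, by~\eqref{eq:grad},
\[
|G(Y)-G(Y')|\le\sum_{e\in\text{path}}a_e+O(sN^{-0.9})+\frac{\bigl||Y|-|Y'|\bigr|}{K\sqrt N}.
\]
Since $\E(|Y|-|Y'|)^2\le s/2$ and the frames are fine, we can write $\Delta_iG=u_i+v_i$ with
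\[
|u_i|\le2,\qquad\sum_i\|u_i\|_1=O(1),\qquad\sum_i\|v_i\|_2^2\le K^{-2}+o(1).
\]

\emph{Step 3: boundedly many factors.} Each block satisfies the inequality in (T5) with an absolute constant. To see this, extend a function $\phi$ to the cube by giving each of the two missing vertices the mean value of its neighbors. This increases $\sum_e(\nabla_e\phi)^2$ by at most a constant factor, because
\[
\sum_u\bigl(\phi(\{u\})-\phi(\emptyset)\bigr)^2=\frac1s\sum_{u<v}\bigl(\phi(\{u\})-\phi(\{v\})\bigr)^2
\]
and $\{u\}$ is joined to $\{v\}$ through $\{u,v\}$. The entropy on the block is at most $4/3$ times that on the cube, because $\Ent(\psi)=\inf_{c>0}\E[\psi\ln(\psi/c)-\psi+c]$ has a nonnegative integrand. Thus (T5) applies to $\Omega$ with an absolute $\theta$.

Let $\Pi$ project onto the eigenspaces of $\Lambda$ with eigenvalue at most $D$. It commutes with each $\Delta_i$, and $\|\Pi u\|_2\le e^{\theta D}\|u\|_{3/2}$. Let $J=\{i:\|u_i\|_1>\gamma\}$, and let $G_J$ be the conditional expectation of $G$ given the factors in $J$. For $i\notin J$ we have $\|u_i\|_{3/2}^2\le2\gamma^{1/3}\|u_i\|_1$. By the Efron--Stein inequality,
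\begin{align}
\|G-G_J\|_2^2&\le\|G-\Pi G\|_2^2+\sum_{i\notin J}\|\Pi\Delta_iG\|_2^2\notag\\
&\le\frac{\mathcal D(G)}D+4e^{2\theta D}\gamma^{1/3}\sum_i\|u_i\|_1+2\sum_i\|v_i\|_2^2.\label{eq:friedgut}
\end{align}
Choosing $D$ large and then $\gamma$ small makes this at most $3K^{-2}$, with $|J|$ bounded.

\emph{Step 4: boundedly many points.} Extend $G_J$ by zero to the cube on the $O(\log N)$ points of the factors in $J$. The sum of $|\nabla_eG_J|$ over this cube, divided by its number of vertices, is $O(1)$. For the old edges this follows from Step~2, and the new edges add at most $2s/2^s\le1$ per block. Apply~\eqref{eq:friedgut} on this cube, with every point as a factor and with $v_i=0$. It approximates $G_J$ to any fixed accuracy by a function $\phi$ of boundedly many points. The admissible sets fill at least a fraction $(3/4)^{|J|}$ of the cube, so we can arrange that $\|G-\phi\|_2^2\le4K^{-2}$ on $\Omega$.

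With~\eqref{eq:gG} and the density bound from Step~1, the total error is $O(1/t)+O_t(K^{-2})$, where the first constant depends on neither $t$ nor $K$. Choose $t$ and then $K$ large. \qed
\end{proof}

\subsection{Closing In on a Star}

Let $g_x(A)$ be $1$ if $x\in A$ and $-1$ otherwise. Inside a single factor, these functions are extremal in the following sense.

\begin{lemma}[One Factor]\label{lem:one}
Let $Y$ be a uniform admissible subset of a factor $S$ of size $s$. Every increasing function $f$ with values in $[-1,1]$ satisfies
\[
\E[f(Y)(2|Y|-s)]\ge\kappa_s\Var f.
\]
If $f$ has values $\pm1$ and mean zero, equality implies $f=g_x$ for some $x$.
\end{lemma}
\begin{proof}
The case $s=1$ is immediate. For $s\geq 3$, note that $f$ is a convex combination of increasing $\pm1$-valued functions. The left side is linear and the variance is convex, so we may assume that $f$ has values $\pm1$.

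Let $H=2^{s-1}$, $U=f^{-1}(1)\cup\{S\}$ and $u=|U|$. Replacing $f(Y)$ by $-f(S\setminus Y)$ if needed, we have $1\le u\le H$. As $U$ is closed upward in the cube, the number of cube edges leaving it is
\[
\sum_{Y\in U}(2|Y|-s)=s+(H-1)\,\E[f(Y)(2|Y|-s)].
\]
Also $\Var f=(u-1)(2H-1-u)/(H-1)^2$. By (T3), it suffices to show that
\[
\psi(u)=u\log_2\frac{2H}u-s-(H-s)\frac{(u-1)(2H-1-u)}{(H-1)^2}
\]
is nonnegative on $[1,H]$. Its derivative is convex and $\psi'(H)=1-1/\ln2<0$. Since $\psi(1)=\psi(H)=0$, the function first increases and then decreases, so $\psi\ge0$. If $u=H$ and equality holds, then $U$ is an upward closed subcube of codimension one, and so $f=g_x$. \qed
\end{proof}

Write $\beta(g)$ for the mean of $g$ on $L_{h+1}$.

\begin{lemma}[Near a Star]\label{lem:near}
Consider fine frames on $N=2h+1$ points and increasing functions $g:L\to\{-1,1\}$ with $g(V\setminus A)=-g(A)$ and $\beta(g)\le\min_y\beta(g_y)+o(1/N)$. Along a subsequence, there are points $x$ such that $g=g_x$ on all but a fraction $o(1)$ of $L_{h+1}$.
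\end{lemma}
\begin{proof}
The mean of $g$ on $L_h$ is $-\beta(g)$. By Lemma~\ref{lem:step}(c),
\begin{equation}\label{eq:beta}
\beta(g)=\Pr(\text{the down step from $L_{h+1}$ follows a cut edge})+O(N^{-1.4}),
\end{equation}
and likewise for each $g_y$. The average of $\beta(g_y)$ over $y$ is $1/N$. So this probability is $O(1/N)$, there are $O(|L_h|)$ cut edges between $L_h$ and $L_{h+1}$, and Lemma~\ref{lem:junta} applies.

Let $I_x(g)$ be the sum of $\tau_e/|L_h|$ over those cut edges that have direction $x$. By Lemma~\ref{lem:step}(c), the down step follows one of them with probability $(I_x(g)+o(1))/(h+1-\bar\omega)$. Hence~\eqref{eq:beta} gives, for every set $X$ of bounded size and every point $y$,
\begin{equation}\label{eq:infl}
\sum_{x\in X}I_x(g)\le I_y(g_y)+o(1)=\kappa_s/2+o(1),
\end{equation}
where $s$ is the size of the factor of $y$. The equality uses the level estimates and, for a block, $\sum_{k=1}^{s-2}\bigl(\binom{s-1}k-1\bigr)=2^{s-1}-s$.

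We now pass to a limit. Take nested sets $X^1\subseteq X^2\subseteq\cdots$ from Lemma~\ref{lem:junta}, with $\varepsilon=1/r$ for $X^r$. Along a diagonal subsequence, we can label their points so that, for each $r$, both $X^r$ and its partition by factors are eventually independent of $N$. We can also assume that each factor involved has a size that is eventually constant or tends to infinity. Enlarge $X^r$ to contain every factor of constant size that it meets.

Make $\bigcup_r X^r$ a finite or countable \emph{limit frame} by keeping the factors of constant size and declaring all other points free. Let $\Omega^r$ be the family of admissible subsets of $X^r$ in this frame. By the level estimates, the trace on $X^r$ of a uniform member of $L_h$ or $L_{h+1}$ is asymptotically uniform on $\Omega^r$. Along a further subsequence, the limits
\[
f_r(Y)=\lim\E[g(B)\mid B\cap X^r=Y],\qquad Y\in\Omega^r,
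\]
exist for uniform $B\in L_{h+1}$. Uniform members of $L_h$ give the same limits, since the down step changes $g$ or the trace with probability $O(1/N)$. The $f_r$ form a martingale with $|f_r|\le1$, $\E f_r=0$ and $\E f_r^2\ge1-1/r$. They therefore converge in mean square to a function $f$ on the limit frame, with values $\pm1$ and mean zero.

For an edge $e=(Y,Y+x)$ of $\Omega^r$, adding $x$ is a bijection from the members of $L_h$ with trace $Y$ to the members of $L_{h+1}$ with trace $Y+x$, along edges of weight $\tau_e$. If $x$ lies in a growing block, this holds after discarding $o(|L_h|)$ sets, and the weights tend to $\tau_e=1$. Hence $f_r$ is increasing and, by~\eqref{eq:deg},
\[
\lim\sum_{x\in X^r}2I_x(g)=\frac1{|\Omega^r|}\sum_e\tau_e\nabla_ef_r=\E[f_r(Y)(2|Y|-|X^r|)].
\]
Let $\kappa\ge1/3$ be the infimum of $\kappa_s$ over the factors of the limit frame. As $\kappa_s\to1=\kappa_1$ for $s\to\infty$, \eqref{eq:infl} bounds the last expression by $\kappa$. Write $\Var_i$ for the variance over the $i$-th factor with the others fixed. Applying Lemma~\ref{lem:one} in each factor gives
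\begin{equation}\label{eq:sharp}
\kappa\sum_i\E\Var_if_r\le\E[f_r(Y)(2|Y|-|X^r|)]\le\kappa.
\end{equation}
By Fatou's lemma, $\sum_i\E\Var_if\le1=\Var f$. This is equality in the Efron--Stein inequality, so $f$ is a sum of functions of single factors. A sum of two independent nonconstant variables takes at least three values, so $f$ depends on one factor only. Then $f_r=f$ for large $r$, and~\eqref{eq:sharp} forces equality in Lemma~\ref{lem:one}. Thus $f=g_x$ for some $x$, which means that $\E[g(B)g_x(B)]\to1$. \qed
\end{proof}

We can now drop all restrictions on the blocks and remove the error term.

\begin{theorem}[Erd\H{o}s--Ko--Rado for Admissible Sets]\label{thm:ekr}
There is an absolute constant $N_0$ such that, for every partition of $N=2h+1\ge N_0$ points into blocks, every intersecting family $F\subseteq L_h$ satisfies $|F|\le\max_x|L_h(x)|$.
\end{theorem}
\begin{proof}
Suppose there are counterexamples with $N\to\infty$. Propositions~\ref{prop:star} and~\ref{prop:middle} give $|F|\le|L_h|/2$, which is the size of a star in any block of size two. So all blocks have at least three points.

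Dissolve each block of more than $10\log_2N$ points into free points. This gives fine frames, with admissible family $L'\supseteq L$. Since $|L'\setminus L|\le2N^{-9}|L'|$ and $|L'_h|\ge|L'|/(N+1)$, all but a fraction $O(N^{-8})$ of $L'_h$ lies in $L_h$.

Extend $F$ to a maximal intersecting family of subsets of $V$. Such a family is closed upward and contains exactly one set from each complementary pair. Let $g$ be $1$ on it and $-1$ elsewhere. In the new frames, for every $y$,
\[
\beta(g)\le1-2|F|/|L_h'|\le\beta(g_y)+O(N^{-8}).
\]
Pass to the subsequence and the points $x$ given by Lemma~\ref{lem:near}. Back in the original frames, let
\[
U=\{B\in L_{h+1}(x):V\setminus B\in F\}.
\]
On $U$ we have $g\ne g_x$, so $|U|=o(|L_h|)$. Define $U^-$ as in Lemma~\ref{lem:expand} with $X=\{x\}$. Each member of $U^-$ is disjoint from a member of $F$, so it is not in $F$. Hence
\[
|L_h(x)|<|F|\le|L_h(x)|-|U^-|+|U|,
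\]
and $|U^-|<|U|$.

By Lemma~\ref{lem:step}(a), the edges between $U$ and $U^-$ have total $w$-weight at least $(1-7/N)|U|$. By Lemma~\ref{lem:step}(b), all edges above $U^-$ together weigh at most $(1+O(1/N))|U|$. Each edge weighs at least $1/(2N)$, so only $O(|U|)$ edges join $U^-$ to $L_{h+1}(x)\setminus U$. Lemma~\ref{lem:expand} then gives $|L_{h+1}(x)|=O(|U|)=o(|L_h|)$.

However, the symmetric chains match $L_h$ to $L_{h+1}$, so $|L_{h+1}(x)|\ge|L_h(x)|$. By complementation, these two numbers add up to $|L_h|$. This is a contradiction. \qed
\end{proof}

\section{The Exact Clique Bound}\label{sec:exact}

Following~\cite{serra}, a clique of constraints is \emph{coherent} if each of its parameters has the same value in all of its forbidden assignments within the clique. Define
\[
\nu(n,m)=\min\{N\ge2n:\ \mu(N,n)\ge m\}.
\]

\begin{theorem}[Exact Coherent $K_n$ Bound]\label{thm:main}
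Let $n\ge3$, $m\ge1$ and $\nu=\nu(n,m)$. Then
\[
N^*(n,m)=\nu,
\]
except possibly for the finitely many pairs $(n,m)$ for which $\nu$ is even and $3n<\nu\le N_0$. For those, $N^*(n,m)\in\{\nu-1,\nu\}$.

If the constraints that a reduced problem induces on some $n+m$ parameters form a coherent clique on $n$ of them and involve none of the other $m$, then the problem needs at least $N^*(n,m)$ tests. This many suffice when there are no further parameters.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:blocks} and~\ref{prop:star} give an array with $\nu$ rows. Conversely, suppose there is an array with $N$ rows, so that $N\ge2n$. If $N$ is even or $N<3n$, then $m\le\mu(N,n)$ by Corollary~\ref{cor:even}. If $N\ge N_0$ is odd, the same follows from Proposition~\ref{prop:middle}, Theorem~\ref{thm:ekr} and Lemma~\ref{lem:equal}. In all these cases $N\ge\nu$.

Rows can be repeated, so an array with fewer than $\nu$ rows gives one with $\nu-1$ rows. This requires $\nu-1$ to be odd with $3n\le\nu-1<N_0$. In that case $\nu-2$ is even, so $\nu-2$ rows are impossible. Such pairs have $n<N_0/3$ and $m\le2^{N_0}$, so they are finite in number.

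Finally, complementing the clique parameters whose forbidden value is one turns a coherent clique into that of the clique problem. A covering array of the whole problem restricts to one on the chosen parameters. \qed
\end{proof}

Thus $\alpha=\nu(n,m)-2n$ outside the possible exceptions. For short arrays the formula takes a simple form.

\begin{corollary}[Thresholds for the First Extra Tests]
For $0\le k<n$, the clique problem can be solved with $2n+k$ tests if, and only if,
\[
m\le2^{\,n-k-1}\,3^{k}\binom k{\lfloor k/2\rfloor}.
\]
\end{corollary}
\begin{proof}
Use Corollary~\ref{cor:even} with $q_2=z$, $p_2=2z$ and $p_3=3z(1+z)$. \qed
\end{proof}

In particular, $\alpha=0$ exactly when $m\le2^{n-1}$. This corrects the threshold $2(n-1)$ stated in~\cite[Corollary~3]{serra}, which is valid only for $n=3$.

\section{The Price of Balance}\label{sec:balance}

The unconstrained columns of our arrays for cliques are balanced, as the conjecture of Serra et al.\ predicts. Other constraints behave differently. Consider
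\[
\arraycolsep4pt
\BFM^{(2)}=\left(\begin{array}{cccccccc|c}
1&1&1&1&0&0&0&0&1\\
0&0&0&0&1&1&1&1&1\\\hline
1&0&0&0&1&0&0&0&0\\
0&1&0&0&0&1&0&0&0\\
0&0&1&0&0&0&1&0&0\\
0&0&0&1&0&0&0&1&0
\end{array}\right).
\]
Its left part is the incidence matrix of $K_{2,4}$, and its last column records the side of each vertex. In general, the \emph{$(a,b)$-problem} has a parameter $X_e$ for each edge of $K_{a,b}$, a constraint $(X_e,X_{e'})\ne(1,1)$ for any two disjoint edges, and one unconstrained parameter $X_0$.

\begin{lemma}[Forced Imbalance]\label{lem:forced}
For $2\le a<b$, the $(a,b)$-problem is reduced and its optimum is $a+b$. Every covering array in which $X_0$ is balanced has at least $a+b+\min\{a,b-a-1\}$ rows.
\end{lemma}
\begin{proof}
Take one test per vertex, as in $\BFM^{(2)}$. Since $a+b\ge5$, some vertex avoids any two given edges, and so every assignment to two edges that is not forbidden occurs. Each side has a vertex on a given edge and a vertex off it, so all assignments involving $X_0$ occur. Hence there are no implied constraints, and $a+b$ tests suffice.

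In any test, the edges set to one meet pairwise. The graph has no triangle, so they share a vertex. Assign the test to such a vertex, chosen arbitrarily if there is a choice. Every vertex receives a test, because two of its edges must be one together. So there are at least $a+b$ tests.

If there are fewer than $2a+b$ tests, some vertex $v$ on the side of size $a$ receives exactly one, say with $X_0=c$. For each vertex $w$ on the other side, the assignment $(X_{vw},X_0)=(1,1-c)$ must occur in a test assigned to $w$. So $X_0=1-c$ in at least $b$ tests, and balance requires at least $2b-1$ rows. \qed
\end{proof}

Thus $\BFM^{(2)}$ is optimal and no optimal array for its problem is balanced in $X_0$. This disproves the conjecture with nine parameters. Examples of this kind are also the worst possible.

\begin{theorem}[Sharp Cost of Balance]
A reduced problem with optimum $N$ has a covering array with at most $N+\lfloor(N-1)/3\rfloor$ rows in which all unconstrained columns are balanced. For every $N\ge6$, some reduced problem with optimum $N$ needs that many.
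\end{theorem}
\begin{proof}
Take an optimal array with $m\geq1$ unconstrained columns. Let $a$ be the least number of times that a value occurs in one of these columns, and let $T$ be the corresponding set of $a$ rows. If $N\le2a+1$, all these columns are balanced. Otherwise there are two ways to proceed.

First, we can add $N-2a-1$ rows that repeat an existing row on the constrained parameters. In each unconstrained column, the more frequent value occurs at most $N-a$ times and the other at most $N/2\le N-a-1$ times. So the new entries can be chosen to make these counts exactly $N-a$ and $N-a-1$.

Second, we can duplicate the rows of $T$ and replace all unconstrained columns. Each constrained parameter takes both values on $T$. Hence any column that differs on the two copies of every row of $T$ is independent of all constrained columns. Among such columns, use those with a one in a fixed copy of a fixed row of $T$ and with $\lfloor(N-a)/2\rfloor$ ones in the rows that were not duplicated. They are balanced, and pairwise independent by Proposition~\ref{prop:star}. Their number is
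\[
2^{a-1}\binom{N-a}{\lfloor(N-a)/2\rfloor}\ge\frac12\binom N{\lfloor N/2\rfloor}\ge m,
\]
where the last step is Sperner's inequality for the old columns and their complements.

The better of the two ways adds $\min\{a,N-2a-1\}\le(N-1)/3$ rows. For sharpness, apply Lemma~\ref{lem:forced} with $(a,b)=(2,4)$ if $N=6$, and with $a=\lfloor(N-1)/3\rfloor$ and $b=N-a$ if $N\ge7$. \qed
\end{proof}

\section{Conclusion}

We have studied how unconstrained parameters interact with pairwise constraints, and shown that:
\begin{enumerate}[(i)]
\item next to a coherent clique, it is optimal, with at most finitely many exceptions, to divide the tests into nearly equal blocks and keep the admissible columns of the classical construction; and
\item under general constraints, insisting on balanced unconstrained columns can multiply the number of tests by a factor approaching $4/3$, and never by more.
\end{enumerate}
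The first result makes the Coherent $K_n$ Bound directly computable. The second shows that a model restricted to balanced unconstrained columns, such as $\mathrm{M}_1$ in~\cite{serra}, is not exact.

One gap remains. Our proof of Theorem~\ref{thm:ekr} passes to a limit and gives no value for $N_0$, so finitely many values of $N^*(n,m)$ are determined only to within one. We know of no exception, and we expect Theorem~\ref{thm:ekr} to hold for every odd $N$.

\end{document}
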